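# How Many Fixed Kernels Is a Learned Frequency Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous kernel learning trains the frequencies of a cosine network, whereas multiple kernel learning mixes kernels from a dictionary fixed in advance. We ask how large the dictionary must be to compete. Consider data in the unit ball of $\mathbb R^d$ that a cosine network with frequencies of norm at most $R$ separates with a fixed constant margin. We require a normalized nonnegative mixture to achieve margin $\gamma$ on all such data. When $\ln(1/\gamma)$ is large, but small compared with $d$ and $R$, the least number of kernels is
$$\Big(1+\frac{(1+o(1))R^2}{2d\ln(1/\gamma)}\Big)^{d/2},$$
up to a factor $d\ln(dR)$. The lower bound allows arbitrary kernels and needs only one neuron. The upper bound uses random Fourier kernels and covers every width.

## 1 Introduction

There are two common ways to let the data choose a kernel. *Multiple kernel learning* (MKL) fixes a dictionary of kernels and learns how to weight them. Fourier methods learn the frequencies of a shift-invariant kernel. The *continuous kernel learning* (CKL) of Moeller, Srikumar, Swaminathan, Venkatasubramanian and Webb [16] treats these frequencies as the weights of a cosine layer, and proposes a cap on their norms as a regularizer.

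The first question in the experiments of [16] is whether this freedom improves on a fixed dictionary. On their larger data sets it mostly does, against dictionaries of two kernels. A larger or better-designed dictionary might erase the advantage. Statistical considerations alone do not rule this out, since generalization bounds for MKL depend only logarithmically on the number of kernels [8].

In this paper we quantify the worst-case advantage of CKL over every fixed dictionary. For an illustration, take frequencies of norm at most $\sqrt d$, the typical length of a standard Gaussian vector, and data that one neuron separates with margin $1/2$. To guarantee margin $1/d$ by nonnegative mixing,
$$\exp\big((1+o(1))\,d/(4\ln d)\big)$$
kernels are necessary and sufficient. The standard reduction to a single kernel cannot give a lower bound beyond $\exp(O(\sqrt d))$.

Our contributions, all for data in the unit ball and a fixed CKL margin, are the following:

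- We prove a lower bound on the size of any dictionary whose normalized nonnegative mixtures achieve margin $\gamma$ against one neuron, for $1\ll\ln(1/\gamma)\ll\min\{d,R\}$. The kernels may have infinite rank and need not be shift-invariant or continuous.
- We construct a dictionary of rank-two kernels that matches this bound, including its leading constant, up to a factor $d\ln(dR)$. It competes with networks of every width.
- We give bounds for smaller margins and extend the lower bound to convex losses. We also show that it fails if negative mixing weights are allowed.

### 1.1 Technical Overview

Adding Gaussian noise of variance $v$ to each coordinate of a frequency multiplies the expected output of its neuron by $e^{-v\|x\|^2/2}$. This preserves signs, so a target margin $\gamma$ tolerates $v\approx2\ln(1/\gamma)$. A dictionary therefore only needs enough frequencies to imitate the output of a Gaussian channel with signal power $R^2/d$ and noise power $v$. The logarithm of that number is about $d$ times the channel capacity, or $\frac d2\ln(1+R^2/(dv))$.

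The main work is to show that no other kernels do better. We view the MKL output as a function of both the target frequency and the input. It is a sum of $M$ inner products whose sizes add up to at most one. The sharp Hausdorff–Young inequality bounds the correlation of any such function with a complex exponential, when frequency and input are independent Gaussians. To reach the right constant, we give them a random correlation and shift a contour in the correlation parameter.

## 2 Prior Work on the Limits of Kernel Learning

### 2.1 Fixed Kernels and Fixed Dictionaries

MKL goes back to Lanckriet et al. [13], who consider both nonnegative and signed combinations. Lower bounds for a *single* kernel or feature space include those of Barron [2], Ben-David et al. [4], Daniely et al. [9] and Kamath et al. [12].

Such bounds transfer to MKL by averaging. If convex combinations of $M$ normalized kernels achieve margin $\gamma$, then their uniform average achieves $\gamma/\sqrt M$. However, one kernel already achieves margin $\Omega(e^{-R})$ for our problem (Theorem 3). Even an optimal single-kernel bound therefore cannot, by this route, show that more than $O(e^{2R})$ kernels are needed. We show that in high dimension the exponent is quadratic in $R$.

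### 2.2 Fourier-Analytic Approaches

Rahimi and Recht [17] approximate a shift-invariant kernel by sampling frequencies. Sinha and Duchi [19] learn weights on such a sample, which is MKL with a dictionary of the kind we construct. Bullins et al. [5] search for frequencies instead, observing that a fixed sample may miss the useful ones in high dimension. Our result quantifies that observation and extends it to arbitrary kernels.

Our main external tool is the following.

**Theorem 1 (Babenko [1], Beckner [3]).** *Let $1<p\le2$, $1/p+1/q=1$, and $\hat U(\xi)=\int_{\mathbb R^n}U(x)e^{-2\pi ix\cdot\xi}dx$. Then $\|\hat U\|_q\le(p^{1/p}/q^{1/q})^{n/2}\|U\|_p$.*

## 3 The Size of a Competitive Dictionary

### 3.1 Networks and Dictionaries

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$. A *data set* is a finite subset of $\mathbb B\times\{\pm1\}$. A function $f$ *$\gamma$-separates* it if $yf(x)\ge\gamma$ for each of its pairs $(x,y)$. Throughout, the CKL margin $\theta\in(0,1)$ is fixed, and $r=\ln(1/\gamma)$.

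**Definition 1.** A *neuron of bandwidth $R$* is a function $\cos(\omega\cdot x+b)$ with $\|\omega\|\le R$. A *network of bandwidth $R$* is a finite sum $\sum_la_l\cos(\omega_l\cdot x+b_l)$ of such neurons with $\sum_l|a_l|\le1$.

**Definition 2.** A *dictionary* is a list $\kappa_1,\dots,\kappa_M$ of real positive semidefinite kernels on $\mathbb B$. A mixture $\kappa=\sum_j\mu_j\kappa_j$ is *admissible* if all $\mu_j\ge0$ and $\kappa(x,x)\le1$ on $\mathbb B$. A *predictor* is a function of norm at most one in the reproducing kernel Hilbert space of an admissible mixture.

This includes the usual convex combinations of normalized kernels. Write $\preceq$ for the positive semidefinite order and $f\otimes f$ for the kernel $f(x)f(x')$. Then $f$ is a predictor exactly when $f\otimes f\preceq\kappa$ for some admissible $\kappa$.

**Definition 3.** Let $M_1(d,R,\gamma)$ be the least size of a dictionary such that every data set $\theta$-separated by a neuron of bandwidth $R$ is $\gamma$-separated by a predictor. Define $M_\infty(d,R,\gamma)$ in the same way with networks in place of neurons.

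The mixture and the predictor may depend on the data, but the dictionary may not. Clearly $M_1\le M_\infty$.

### 3.2 The Trade-off Between Size and Margin

**Theorem 2.** *For all $\theta,\varepsilon\in(0,1)$ there is a constant $C$ such that, whenever $C\le r\le\min\{d,R\}/C$,*
$$\Big(1+\frac{(1-\varepsilon)R^2}{2dr}\Big)^{d/2}<M_1\le M_\infty\le d\ln(dR)\Big(1+\frac{(1+\varepsilon)R^2}{2dr}\Big)^{d/2}.\tag{1}$$

The two directions are separate lemmas, each under the hypothesis of the theorem with $C$ sufficiently large.

**Lemma 1.** *$M_1$ exceeds the left side of (1).*

**Lemma 2.** *$M_\infty$ is at most the right side of (1). Convex combinations of kernels $\cos(\xi_j\cdot(x-x'))$ suffice.*

### 3.3 The Lower Bound

Call $F:\mathbb R^n\times\mathbb R^n\to\mathbb C$ *$M$-split* if there are bounded Borel maps $A_j,B_j:\mathbb R^n\to\mathbb C^m$, for some $m$, such that for all $X,Y$,
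$$F(X,Y)=\sum_{j=1}^MA_j(X)^\top B_j(Y),\qquad\sum_{j=1}^M\|A_j(X)\|\,\|B_j(Y)\|\le1.$$
This property is preserved by complex conjugation and by an affine substitution in either variable. It is also preserved by multiplication by a Borel function of modulus one of either variable alone.

We need three auxiliary lemmas. The first two bound the correlation of a split function with an exponential. The third turns a successful dictionary into a split function with large correlation.

**Lemma 3.** *Let $X,Y$ be independent standard Gaussians in $\mathbb R^n$. For every $M$-split $F$ and every real $\beta$,*
$$\big|\mathbb E\,F(X,Y)e^{i\beta X\cdot Y}\big|\le(1+2\beta^2M^{-2/n})^{-n/4}.$$

*Proof.* Since $|F|\le1$, we may assume $\beta\ne0$. Let $\mathcal TU(Y)=\int U(X)e^{i\beta X\cdot Y}dX$. By Theorem 1 and a change of variables,
$$\|\mathcal TU\|_q\le N_p\|U\|_p,\qquad N_p=(2\pi/|\beta|)^{n/q}(p^{1/p}/q^{1/q})^{n/2}.$$

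The same bound holds for $\mathbb C^m$-valued $U$, by the argument of Marcinkiewicz and Zygmund [15]. Indeed, a standard complex Gaussian vector $Z$ satisfies $\mathbb E|Z^\top a|^p=c_p\|a\|^p$. Minkowski's inequality in $L^{q/p}$ then gives
$$c_p\|\mathcal TU\|_q^p=\big\|\mathbb E|\mathcal T(Z^\top U)|^p\big\|_{q/p}\le\mathbb E\|\mathcal T(Z^\top U)\|_q^p\le N_p^p\,c_p\|U\|_p^p.$$

Let $\varphi$ be the standard Gaussian density, so that $\|\varphi\|_p=(2\pi)^{-n/(2q)}p^{-n/(2p)}$. Apply Hölder's inequality first in $Y$ and then in $j$:
$$\begin{aligned}
|\mathbb E\,Fe^{i\beta X\cdot Y}|&\le N_p\sum_j\|A_j\varphi\|_p\|B_j\varphi\|_p\\
&\le N_pM^{1/q}\Big(\iint\sum_j\|A_j(X)\|^p\|B_j(Y)\|^p\,\varphi(X)^p\varphi(Y)^p\,dX\,dY\Big)^{1/p}\\
&\le N_pM^{1/q}\|\varphi\|_p^2=\big[(zq)^{1/q}p^{1/p}\big]^{-n/2},
\end{aligned}$$
where $z=\beta^2M^{-2/n}$.

If $z\le1$, take $p=1+z$. Then $zq=p$, and the bound is $(1+z)^{-n/2}$. If $z>1$, take $p=2$, and the bound is $(4z)^{-n/4}$. Each is at most $(1+2z)^{-n/4}$. □

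We next introduce correlation between $X$ and $Y$.

**Lemma 4.** *Let $0<\tau\le1/4$, $\lambda=1+\tau$ and $n\ge44/\tau^2$. There is a distribution $\mathcal P$ on $\mathbb R^n\times\mathbb R^n$ with two properties.*

1. *With probability at least $1/2$, both $\|X\|^2$ and $\|Y\|^2$ are at most $\lambda n$.*
2. *For every $M$-split $F$, every real $\beta$ and every $\nu\in[0,\tau]$,*
$$|\mathbb E_{\mathcal P}Fe^{i\beta X\cdot Y}|\le e^{\lambda n\nu^2/2}\Big[\Big(1+\frac{2(|\beta|+\nu)^2}{\lambda^2M^{2/n}}\Big)^{-n/4}+2e^{-n\tau^3/8}\Big].\tag{2}$$

*Proof.* For $|t|<1$, let $\mathcal N_t$ have density $(1-t^2)^{n/2}e^{tX\cdot Y}\varphi(X)\varphi(Y)$. Its coordinate pairs are independent centered Gaussians with variances $1/(1-t^2)$ and covariance $t/(1-t^2)$. It is therefore the law of
$$X=aZ+\frac{X'}{\sqrt{1+|t|}},\qquad Y=\operatorname{sgn}(t)\,aZ+\frac{Y'}{\sqrt{1+|t|}},\qquad a^2=\frac{|t|}{1-t^2},$$
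where $Z,X',Y'$ are independent standard Gaussians.

Define
$$G(\zeta)=\iint F(X,Y)e^{\zeta X\cdot Y}\varphi(X)\varphi(Y)\,dX\,dY,$$
which is analytic for $|\operatorname{Re}\zeta|<1$. Given $Z$, the phase $e^{i\beta X\cdot Y}$ equals $e^{i\beta X'\cdot Y'/(1+|t|)}$ times a phase in $X'$ alone and a phase in $Y'$ alone. Applying Lemma 3 conditionally on $Z$ gives
$$|G(t+i\beta)|\le(1-t^2)^{-n/2}\Big(1+\frac{2\beta^2}{(1+|t|)^2M^{2/n}}\Big)^{-n/4}.\tag{3}$$

Now put
$$W(\zeta)=e^{-\lambda n\zeta^2/2},\qquad V(t)=W(t)(1-t^2)^{-n/2},\qquad I=\int_{-\tau}^\tau V(t)\,dt.$$
To sample from $\mathcal P$, draw $t\in[-\tau,\tau]$ with density $V/I$ and then draw from $\mathcal N_t$.

Given $t$, each coordinate has variance at most $1/(1-\tau^2)\le1+\tau/2$. Chebyshev's inequality gives $\Pr(\|X\|^2>\lambda n)\le11/(n\tau^2)\le1/4$, and likewise for $Y$. This proves the first property.

For the second, we may assume $\beta\ge0$ by conjugation. We have
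$$\mathbb E_{\mathcal P}Fe^{i\beta X\cdot Y}=\frac1I\int_{-\tau}^\tau W(t)G(t+i\beta)\,dt.$$
By Cauchy's theorem, we may replace the segment by the other three sides of the rectangle $[-\tau,\tau]+i[0,\nu]$. On this rectangle, $|W(\zeta)|\le e^{\lambda n\nu^2/2}W(\operatorname{Re}\zeta)$. By (3), the top side contributes at most the first term of (2). The two vertical sides together contribute at most $2\nu e^{\lambda n\nu^2/2}V(\tau)/I$.

Finally, $t^2\le-\ln(1-t^2)\le(1+\tau/2)t^2$ for $|t|\le\tau$. Hence $V(\tau)\le e^{-n\tau^3/4}$, and integrating over $|t|\le\tau/2$ gives $I\ge\tau e^{-n\tau^3/8}$. Since $\nu\le\tau$, the vertical sides contribute at most the second term of (2). □

**Lemma 5.** *There is $c_\theta>0$ with the following property. Suppose $M\ge M_1(d,R,\gamma)$ and $n\le d$. Let $(X,Y)$ be any random pair in $\mathbb R^n\times\mathbb R^n$, and let $\rho>0$ satisfy $\Pr(\|X\|\le\rho,\ \|Y\|\le\rho)\ge1/2$. Then some $M$-split $F$ and some integer $k\ne0$ satisfy*
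$$\big|\mathbb E\,Fe^{ik\beta X\cdot Y}\big|\ge c_\theta\gamma,\qquad\text{where }\beta=R/\rho^2.$$

*Proof.* Let
$$\psi(t)=\operatorname{sgn}(\cos t)\max\{0,\ |\cos t|-(1+\theta)/2\}.$$
This function is periodic and Lipschitz, with mean zero. Thus $\psi(t)=\sum_{k\ne0}\psi_ke^{ikt}$ with $\sum_k|\psi_k|<\infty$. Let $m_\theta>0$ be the mean of $|\psi|$, and let $E$ be the event that $\|X\|,\|Y\|\le\rho$. Averaging over phases, we find $b$ with
$$\mathbb E\big[\mathbf 1_E\,|\psi(\beta X\cdot Y+b)|\big]\ge m_\theta/2.$$

Identify $\mathbb R^n$ with a coordinate subspace of $\mathbb R^d$. Choose a Borel map $x\mapsto[x]$ from its unit ball to a finite subset $N$ of that ball, with $\|x-[x]\|\le(1-\theta)/(4R)$. Fix a dictionary of size $M$ as in Definition 3, and factor its kernels on $N$ as $\kappa_j(x,x')=\Phi_j(x)^\top\Phi_j(x')$.

For $u\in N$, take the points $x\in N$ with $|\cos(Ru\cdot x+b)|\ge\theta$ and label them by the sign of this cosine. Some predictor $f_u$ $\gamma$-separates this data set. On $N$ it has the form
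$$f_u(x)=\sum_j\sqrt{\mu_j(u)}\;w_j(u)^\top\Phi_j(x),$$
where $\sum_j\|w_j(u)\|^2\le1$ and $\sum_j\mu_j(u)\|\Phi_j(x)\|^2\le1$.

Set $F(X,Y)=f_{[X/\rho]}([Y/\rho])$ on $E$, and $F=0$ elsewhere. Since $E$ is a product set, the Cauchy–Schwarz inequality shows that $F$ is $M$-split.

On $E$, the numbers $\beta X\cdot Y$ and $R\,[X/\rho]\cdot[Y/\rho]$ differ by at most $(1-\theta)/2$. So wherever $\psi(\beta X\cdot Y+b)\ne0$, the point $[Y/\rho]$ belongs to the data set of $[X/\rho]$, and its label is the sign of $\psi$. Therefore
$$\frac{\gamma m_\theta}2\le\mathbb E\,F\,\psi(\beta X\cdot Y+b)\le\sum_{k\ne0}|\psi_k|\,\big|\mathbb E\,Fe^{ik\beta X\cdot Y}\big|.$$
Take $c_\theta=m_\theta/(2\sum_k|\psi_k|)$. □

*Proof of Lemma 1.* Suppose that $M=M_1$ is at most the left side of (1). Set
$$\tau=\frac{\varepsilon^2}{120},\qquad\lambda=1+\tau,\qquad n=\min\Big\{d,\Big\lfloor\frac{2R^2}{\varepsilon r}\Big\rfloor\Big\},\qquad s=\frac{R^2}{2nr}.$$
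Then $n\ge Cr$ and $s\ge\varepsilon/4$. We claim that
$$M^{2/n}\le1+(1-\varepsilon/2)s.\tag{4}$$
This is immediate if $n=d$. Otherwise $s\le\varepsilon/2$, and the bound $M\le e^{(1-\varepsilon)R^2/(4r)}$ gives
$$M^{2/n}\le e^{(1-\varepsilon)s}\le1+(1-\varepsilon)(1+\varepsilon/2)s,$$
which implies (4).

Apply Lemma 5 to the distribution of Lemma 4, with $\rho^2=\lambda n$ and $\beta=R/(\lambda n)$. The right side of (2) decreases in $|\beta|$, so its value at $\beta$ bounds the correlation at every multiple $k\beta$ with $k\neq0$. We choose $\nu=\beta/s$. Since $n\beta^2/2=rs/\lambda^2$,
$$\lambda n\nu^2/2\le r/s\le4r/\varepsilon.\tag{5}$$
In particular, $\nu^2\le8/(\varepsilon C)\le\tau^2$ for large $C$, so this choice is allowed.

Write $z=(\beta+\nu)^2/(\lambda^2M^{2/n})$ and $H=1+1/s+\varepsilon/2$. Note that $H\le6/\varepsilon$. By (4),
$$\frac{nz}2\ge\frac r{\lambda^4}\cdot\frac{(1+s)^2}{s(1+s-\varepsilon s/2)}\ge\frac{rH}{\lambda^4}.$$
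Thus $z\ge z_0:=2rH/(\lambda^4n)$. For large $C$ we have $2z_0\le24/(\varepsilon C)\le\tau$, and so
$$\frac n4\ln(1+2z)\ge\frac{nz_0}{2\lambda}=\frac{rH}{\lambda^5}\ge rH(1-5\tau)\ge r\Big(1+\frac1s+\frac\varepsilon4\Big).\tag{6}$$

Substituting (5) and (6) into (2) yields, for large $C$,
$$c_\theta e^{-r}\le e^{-(1+\varepsilon/4)r}+2e^{4r/\varepsilon-Cr\tau^3/8}\le2e^{-(1+\varepsilon/4)r}.$$
This is impossible for $r\ge C$ once $C$ is large enough. □

### 3.4 The Upper Bound

The construction follows the soft-covering and importance-sampling principle [7, 11], with a net argument as in [17]. We need an error below the target margin, uniformly in both frequency and input.

**Lemma 6.** *Let $R\ge2$ and $v>0$, and put*
$$s=\frac{R^2}{dv},\qquad\alpha=\frac s{1+s},\qquad T=\frac v2+\ln\frac{16}\theta.$$
*For an absolute constant $K_0$, there are frequencies $\xi_1,\dots,\xi_M$ with*
$$M\le K_0\,d\ln(dR)\,(1+s)^{d/2}e^{3\sqrt{\alpha dT}+3T}\tag{7}$$
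*and the following property. For every network $g$ of bandwidth $R$, there is a function $f(x)=\operatorname{Re}\sum_jz_je^{i\xi_j\cdot x}$ with $\sum_j|z_j|\le1$ and*
$$\big|f(x)-\tfrac12e^{-v\|x\|^2/2}g(x)\big|\le\tfrac\theta4e^{-v/2}\qquad(x\in\mathbb B).\tag{8}$$
*Consequently, convex combinations of the kernels $\cos(\xi_j\cdot(x-x'))$ achieve margin $\frac\theta4e^{-v/2}$ on every data set that such a network $\theta$-separates.*

*Proof.* Let $\delta=e^{-T}$, $\sigma^2=v(1+s)$ and $Q=N(0,\sigma^2I_d)$. For $\|\omega\|\le R$, let $P_\omega=N(\omega,vI_d)$. At $\xi=\omega+\sqrt vZ$, direct calculation gives
$$\ln\frac{dP_\omega}{dQ}(\xi)\le\frac d2\ln(1+s)+\frac\alpha2(d-\|Z\|^2)+\frac{\sqrt v}{\sigma^2}\,\omega\cdot Z.$$
For standard Gaussian $Z$, the last term has variance at most $\alpha d$. By standard Gaussian and chi-square tail bounds [14], each of the following events has probability at most $\delta$:

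- $d-\|Z\|^2>2\sqrt{dT}$;
- $\sqrt v\,\omega\cdot Z/\sigma^2>\sqrt{2\alpha dT}$;
- $\|Z\|>\sqrt d+\sqrt{2T}$.

Put
$$L=(1+s)^{d/2}e^{3\sqrt{\alpha dT}},\qquad\Xi=R+\sqrt v\,(\sqrt d+\sqrt{2T}).$$
Let $\ell_\omega(\xi)$ equal $dP_\omega/dQ$ where this ratio is at most $L$ and $\|\xi\|\le\Xi$, and let it be zero elsewhere. The truncation removes $P_\omega$-mass at most $3\delta$. Thus $m_\omega(x)=\mathbb E_Q[\ell_\omega(\xi)e^{i\xi\cdot x}]$ is $\Xi$-Lipschitz and satisfies
$$|m_\omega(x)-e^{-v\|x\|^2/2}e^{i\omega\cdot x}|\le3\delta.$$

Draw $M=\lceil48L\delta^{-2}d\ln(3\Xi/\delta)\rceil$ independent frequencies from $Q$. Since $v\le2T$, we have $\Xi\le5dRT$, and (7) follows. Define
$$\hat m_\omega(x)=\frac1M\sum_j\ell_\omega(\xi_j)e^{i\xi_j\cdot x}.$$
The terms $\ell_\omega(\xi_j)e^{i\xi_j\cdot x}$ have modulus and second absolute moment at most $L$. Bernstein's inequality, applied to real and imaginary parts, gives
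$$\Pr\big(|\hat m_\omega(x)-m_\omega(x)|>\delta\big)\le4e^{-M\delta^2/(12L)}\le4(3\Xi/\delta)^{-4d}.$$

Take a $\delta$-net of $R\mathbb B$ and a $(\delta/\Xi)$-net of $\mathbb B$ containing $0$, each of size at most $(3\Xi/\delta)^d$. By a union bound, some draw has error at most $\delta$ at every pair of net points. Fix this draw.

For $\omega$ in the first net, evaluation at $x=0$ shows that the nonnegative coefficients of $\hat m_\omega$ sum to at most $2$. Hence $\hat m_\omega$ is $2\Xi$-Lipschitz, and $|\hat m_\omega-m_\omega|\le4\delta$ throughout $\mathbb B$. For any $\omega\in R\mathbb B$ with nearest net point $\omega'$, we conclude that
$$|\hat m_{\omega'}(x)-e^{-v\|x\|^2/2}e^{i\omega\cdot x}|\le8\delta\qquad(x\in\mathbb B).$$

Given $g=\sum_la_l\cos(\omega_l\cdot x+b_l)$, take $f=\frac12\operatorname{Re}\sum_la_le^{ib_l}\hat m_{\omega_l'}$. Its coefficients satisfy $\sum_j|z_j|\le1$, and its error is at most $4\delta=\frac\theta4e^{-v/2}$. This proves (8), and the stated margin follows.

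It remains to check that $f$ is a predictor. The mixture with weights $|z_j|$ has feature blocks $\sqrt{|z_j|}\,(\cos\xi_j\cdot x,\ \sin\xi_j\cdot x)$. In these features $f$ has squared norm at most $\sum_j|z_j|\le1$. Increasing a weight so that the weights sum to one cannot increase this norm. □

*Proof of Lemma 2.* Apply Lemma 6 with $v=2(r-\ln(4/\theta))$. The margin is then $\gamma$. For large $C$ we have $T=r+\ln4\le2r$ and $2r/(1+\varepsilon/3)\le v\le2r$.

Put $s^*=(1+\varepsilon)R^2/(2dr)$. Then $s^*\ge(1+\varepsilon/2)s$, so
$$\frac d2\ln\frac{1+s^*}{1+s}\ge\frac d2\ln\Big(1+\frac{\varepsilon\alpha}2\Big)\ge\frac{\varepsilon\alpha d}8.$$
Also,
$$\alpha d\ge\tfrac12\min\{d,R^2/v\}\ge Cr/2\ge CT/4.$$
For large $C$, it follows that $\ln K_0+3\sqrt{\alpha dT}+3T\le\varepsilon\alpha d/8$. Hence (7) is at most $d\ln(dR)(1+s^*)^{d/2}$. □

This completes the proof of Theorem 2. In high dimension it takes a simple form.

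**Corollary 1.** *Let $d,R,M\to\infty$ with $R+\ln d=o(\ln M)$ and $\ln M=o(\min\{d,R^2\})$. The best margin that $M$ kernels can guarantee, against neurons or against networks, is*
$$\exp\Big(-(1+o(1))\frac{R^2}{4\ln M}\Big).$$

*Proof.* Fix $a>0$ and take $r=aR^2/(4\ln M)$. Then $r\to\infty$, $r=o(\min\{d,R\})$ and $R^2/(dr)\to0$. By Theorem 2, both $\ln M_1$ and $\ln M_\infty$ equal $(1/a+o(1))\ln M$. So $M$ kernels eventually suffice if $a>1$, and eventually fail if $a<1$. □

### 3.5 Smaller Margins

The behavior changes once $r$ is comparable with $R$ or $d$. Part (a) below is a standard Taylor-series calculation, included for comparison.

**Theorem 3.**

*(a) If $r\ge R+\ln(1/\theta)$, then $M_\infty=1$.*

*(b) For every $\eta\in(0,1]$ there is $K=K(\theta,\eta)$ such that, if $R\ge2d$ and $r\ge\eta d+\ln(4/\theta)$, then*
$$\gamma^2\Big(\frac R{Kd}\Big)^d\le M_1\le M_\infty\le1+\gamma^2\Big(\frac{KR}d\Big)^d\ln R.$$

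*Proof.* (a) The kernel $e^{R(x\cdot x'-1)}$ is admissible and has features $e^{-R/2}\sqrt{R^k/k!}\;x^{\otimes k}$ for $k\ge0$. The Taylor series of a neuron represents it in these features with squared norm at most $e^R\sum_kR^k/k!=e^{2R}$. Thus $e^{-R}g$ is a predictor for every network $g$.

(b) Use Lemma 5 with independent standard Gaussians, $n=d$ and $\rho^2=4d$. Its probability condition holds by Markov's inequality. Lemma 3 then gives
$$c_\theta\gamma\le\Big(\frac{R^2}{8d^2M_1^{2/d}}\Big)^{-d/4},$$
which rearranges to the lower bound.

For the upper bound, apply Lemma 6 with $v=2\eta d$. It gives margin $\gamma_0=\frac\theta4e^{-\eta d}\ge\gamma$ with $M_0\le(K'R/d)^d\ln R$ kernels, where $K'$ depends only on $\theta$ and $\eta$.

Let $k=\lfloor(\gamma_0/\gamma)^2\rfloor$, and partition these kernels into $\lceil M_0/k\rceil$ groups $J$ of size at most $k$. Replace each group by $\kappa_J=k^{-1}\sum_{j\in J}\kappa_j$. For convex weights $\mu_j$,
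$$\sum_j\mu_j\kappa_j\preceq k\sum_J\Big(\sum_{j\in J}\mu_j\Big)\kappa_J.$$
The new dictionary therefore achieves margin $\gamma_0/\sqrt k\ge\gamma$. Its size is at most $1+2M_0\gamma^2/\gamma_0^2$, as required. □

Theorems 2 and 3 leave open the precise behavior for margins above a small constant, and in the window where $R<2d$ and $r$ is of order $R$.

## 4 From Margins to Training Objectives

MKL is usually trained with a soft margin or a logistic loss. The lower bound applies to these objectives too.

**Corollary 2.** *Fix a dictionary of size less than $M_1(d,R,\gamma)$. There is a distribution on a data set, $\theta$-separated by a neuron of bandwidth $R$, such that*
$$\mathbb E\,\ell(\Lambda yf(x))\ge\ell(\Lambda\gamma)$$
*for every predictor $f$, every $\Lambda\ge0$ and every nonincreasing convex loss $\ell$.*

*Proof.* Take a data set on which the dictionary fails. The predictors form a convex set, because the admissible mixtures do and $f\mapsto f\otimes f$ is convex in the semidefinite order. The minimax theorem gives a distribution on this data set with $\mathbb E[yf(x)]\le\gamma$ for all predictors $f$. Now apply Jensen's inequality. □

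For example, hinge loss $1/2$ requires MKL to use norm at least $1/(2\gamma)$. One neuron with output weight $1/\theta$ has hinge loss zero on the same distribution.

**Offsets and products.** An unpenalized offset changes little. On a separated data set containing both labels, the offset has absolute value at most one. Adding the constant kernel therefore absorbs it at the cost of halving the margin. Nonnegative polynomial combinations of degree $k$ in $M$ kernels are also covered, as a dictionary of size $\binom{M+k}k$.

**Signed weights.** Nonnegativity, on the other hand, is essential.

**Proposition 1.** *Let $R\ge2$. Suppose the weights in Definition 2 may be negative, provided the mixture is positive semidefinite and has diagonal at most one. Then $(d\ln(dR))^2e^{O(R)}$ kernels achieve margin $\theta/4$ against all networks of bandwidth $R$. The implied constant depends only on $\theta$.*

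*Proof.* Apply Lemma 6 with $v=2R$. Here $(1+s)^{d/2}\le e^{R/4}$ and $\alpha d\le R/2$, so it gives $M_0\le d\ln(dR)e^{O(R)}$ frequencies.

By (8), $\tilde f(x)=e^{R\|x\|^2}f(x)$ is within $\theta/4$ of $g/2$ on $\mathbb B$. Hence $|\tilde f|\le1$, and $\tilde f$ has margin at least $\theta/4$. It lies in the span of $2M_0$ fixed functions $\phi_k$. The kernel $\tilde f\otimes\tilde f$, in which $\tilde f$ has norm at most one, is a signed combination of the kernels $(\phi_k+\phi_l)\otimes(\phi_k+\phi_l)$ with $k\le l$. □

For $R=\sqrt d$ and a sufficiently small constant margin, signed combinations thus need only $e^{O(\sqrt d)}$ kernels, while nonnegative combinations need $e^{\Theta(d)}$. In particular, Lemma 1 cannot be obtained by bounding the dimension of a linear space that approximates all neurons.

**Scope.** These results concern worst-case margins and convex objectives for dictionaries chosen before seeing the data. They give no lower bound on unregularized classification error, and no guarantee that backpropagation finds the separating frequency.

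## 5 Related Work

**Restricted kernel families.** Kothari and Livni [20] study the power of kernel learning within a class of Euclidean kernels, including simulation by one universal kernel. Here the competing class consists of learned Fourier features, and the dictionary is unrestricted.

**Communication complexity.** A protocol with $M$ transcripts and bounded output defines an $M$-split function with scalar factors. The closest precedents for our lower bound come from this area. Chakrabarti and Regev [6] prove anti-concentration of inner products on large product sets. Rao and Yehudayoff [18] prove Fourier decay for inner products on large subsets of the cube, a scalar relative of Lemma 3 with unspecified constants in the exponent.

Hadar et al. [10] show that, with unlimited samples, $k$ bits estimate a correlation with optimal mean squared error $(1+o(1))/(2k\ln2)$. A Gaussian error of that variance, with $M=2^k$, would damp a frequency $R$ by the factor in Corollary 1. They also use common randomness to move between correlations, as we do in (3). A bound on mean squared error does not by itself control exponentially small margins. Lemmas 3 and 4 provide that control, for vector-valued factors and with the dependence on dimension.

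**Sampling.** Han and Verdú [11] connect channel capacity with the number of inputs needed to imitate a channel's output. Chatterjee and Diaconis [7] connect relative entropy with the sample size needed for importance sampling. Lemma 6 applies these ideas to frequencies. Lemma 1 shows that, in the range of Theorem 2 and up to the slack in (1), no other choice of kernels improves on that construction.
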